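# Optimal Networks for Connectivity and Targeted Attacks in Total Effort Games under Behavioral Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Total Effort security game, a node survives an attack with probability equal to the mean investment of herself and her neighbors. Hota and Sundaram showed that, under inverse S-shaped probability weighting, the star minimizes a bound on the expected number of failures. They asked which networks are best for richer network values and against targeted attacks. We study this question for large connected networks of identical players, under their assumptions and with independent failures.

If the relative curvature of the weighting function is at most $2/3$, the star is asymptotically optimal for a broad class of convex functions of the surviving component sizes. The constant $2/3$ cannot be raised. Without this condition, we determine the optimum of each power-law value up to a constant factor. We also find the exact fraction of nodes that an unanticipated attacker must remove, ahead of the random failures, to shatter every network. For Prelec weighting with parameter $\alpha$, the star is asymptotically optimal for the whole class at all high costs if and only if $\alpha\ge1/3$, and the critical fraction equals $1$ if and only if $\alpha<1/2$.

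## 1 Introduction

Interdependent security games model agents whose exposure to attack depends on the precautions of others (Kunreuther and Heal, 2003; Varian, 2004). Hota and Sundaram (2018), henceforth HS, introduced behavioral probability weighting into these games on networks. For the *Total Effort* externality, they bounded the expected fraction of failed nodes at any pure Nash equilibrium (PNE), and proved that the star has the smallest bound among connected graphs. Hota and Sundaram (2016) pursued this objective with a prescribed number of edges.

A count of failures ignores whether the survivors can still reach one another. The literature on network defense therefore values a network by a convex function of its component sizes. Stars, and stars with an enlarged core, are optimal in several such models (Goyal and Vigier, 2014; Cerdeiro et al., 2017; Janus et al., 2018), in which the threat spreads by contagion. Other work studies connectivity when survival probabilities are given exogenously (Callaway et al., 2000; Lombardi et al., 2026). In a Total Effort game, each new link also changes the investments and dilutes the protection of its endpoints. HS (Section 5.3) left open the design problem for such network values and for targeted attacks.

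Our goal is to find how far the optimality of the star extends, and what limits every other design. We keep the assumptions of HS, take the players to be identical, and let the number of nodes $n$ grow. We add two modeling choices. Failures are independent given the investments. A targeted attacker moves after the investments and before the failures, and the players do not anticipate her.

Table 1 summarizes the results. They are expressed through $t_d$, the total investment that a player with $d-1$ neighbors wants in her neighborhood, and $\tau=t_2$. Each upper bound holds at every PNE of every connected graph. Each matching construction has a unique PNE, so equilibrium selection plays no role.

| Nodes removed by attacker | Additional condition | Best achievable as $n\to\infty$ | Network |
|---|---|---|---|
| None | Relative curvature $\le2/3$ | $\tau f(\tau/2)$ for each admissible convex $f$ | Star |
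| None | $f(x)=x^p$ | Order $\max_d t_d^p\min\{1,dt_d\}$ | Star of guarded cliques |
| Unbounded, but $o(n)$ | Relative curvature $\le2/3$ | $f(\tau^2/2)$ | Expander with leaves |
| $\beta n$ | None | A linear-size component if $\beta<\beta^*$, none if $\beta>\beta^*$ | Guarded expander |

*Table 1: Main results. Admissible functions are defined in Section 3, and $\beta^*$ is given by (10).*

The equilibria below are those of a local public good game (Bramoullé and Kranton, 2007) with degree-dependent demand. Our constructions exploit free riding: low-degree nodes pay for security, while the nodes they protect hold the network together.

## 2 Probability Weighting

Each player perceives a probability $x$ as $w(x)$, pays $c$ per unit of investment, and loses $L$ if she fails. Write $\gamma=c/L$, and define the *relative curvature*
$$\rho(x)=\frac{(1-x)\,w''(x)}{w'(x)}.$$
The following two assumptions come from HS and are in force throughout.

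**Assumption 1.** The function $w$ is continuous on $[0,1]$, with $w(0)=0$ and $w(1)=1$. On $(0,1)$ it is twice differentiable with $w'>0$, and $w'\to\infty$ at both endpoints. For some $x_0\in(0,1)$, it is strictly concave below $x_0$ and strictly convex above $x_0$, and $\rho<1$ on $(x_0,1)$.

**Assumption 2.** For each integer $d\ge2$, the equation $w'(x)=d\gamma$ has two roots $V_d<X_d$. They satisfy $X_d-V_d>1/d$ and $V_d<1/d$. In addition, $w(1/d)<\gamma$.

**Remark 1.** It suffices to check Assumption 2 at $d=2$. Indeed, $X_d-V_d$ increases with $d$, $w(1/d)$ decreases, and $V_d\ge1/d$ would force $w(1/d)\ge\gamma$. The assumption always holds when $\gamma\ge1$. In that case $\min w'\le1<2\gamma$ and $w(1/2)<\gamma$, and integrating $w'$ outside $[V_2,X_2]$ gives $2\gamma(1-X_2+V_2)<1$.

Set
$$t_d=d(1-X_d),\qquad \tau=t_2 .$$
Then $\gamma t_d=(1-X_d)w'(X_d)\le1-w(X_d)$ by convexity. The function $(1-x)w'(x)$ is strictly decreasing above $x_0$ because $\rho<1$. Hence $t_d$ decreases strictly to $0$. Also $\tau<1$, since $X_2>1/2$.

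In Section 6 we specialize to the function of Prelec (1998),
$$w(x)=\exp(-(-\ln x)^\alpha),\qquad 0<\alpha<1. \tag{1}$$

## 3 Total Effort Games and Network Value

All networks are connected simple graphs with $n\ge3$ nodes. Node $i$ has neighbors $\mathcal N(i)$ and extended neighborhood $\bar{\mathcal N}(i)=\mathcal N(i)\cup\{i\}$, of size $d_i$. She invests $s_i\in[0,1]$ and receives utility $-Lw(1-q_i)-cs_i$, where
$$q_i=\frac1{d_i}\sum_{j\in\bar{\mathcal N}(i)}s_j$$
is her survival probability. Jensen's inequality gives, for any nonnegative profile,
$$\sum_i d_iq_i^r\le\sum_j d_js_j^r\qquad(r\ge1). \tag{2}$$

HS (Lemma 1 and Theorem 1) prove that a PNE exists and, since $\tau<1$, that the PNEs are the solutions of
$$s_i=\max\Big\{0,\ t_{d_i}-\sum_{j\in\mathcal N(i)}s_j\Big\}\quad\text{for all }i.$$
Call a node *active* if $s_i>0$, and *passive* otherwise. At a PNE we have $s_i\le t_{d_i}\le\tau$. Moreover $d_iq_i\ge t_{d_i}$, with equality at active nodes. As in Proposition 5 of HS,
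$$\bar{\mathcal N}(g)\subsetneq\bar{\mathcal N}(v)\ \Longrightarrow\ s_v=0, \tag{3}$$
because otherwise $t_{d_g}\le d_gq_g\le d_vq_v=t_{d_v}<t_{d_g}$.

**Definition 1.** Fix a PNE and a set $B$ of targeted nodes, which is empty until Section 5. Let $\xi_i$ be independent Bernoulli variables with means $q_i$. The *residual network* is induced by the nodes $i\notin B$ with $\xi_i=1$. We write $C$ for its components, $K$ for the largest component size, $M$ for its number of edges, and $R=\sum_C(|C|-1)$.

Note that $K-1\le R\le M$, and that $R$ is at most the number of non-isolated survivors.

**Definition 2.** A function $f:[0,1]\to\mathbb R_{\ge0}$ is *admissible* if it is convex and Lipschitz with $f(0)=f'(0)=0$. The corresponding *network value* is
$$W_f=\mathbb E\sum_C f(|C|/n).$$
We also call $f(x)=x$ admissible, and for this function we set $W_f=\mathbb EK/n$. We write $W_p$ for the value when $f(x)=x^p$, $p\ge1$.

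For example, $W_2$ is the value under Metcalfe's law. Asymptotic notation refers to $n\to\infty$ with $w,\gamma,f$ fixed, and is uniform over graphs and equilibria. Every admissible $f$ satisfies
$$\mathbb Ef(K/n)\le W_f\le\mathbb Ef(R/n)+o(1). \tag{4}$$
Only the upper bound with $f'(0)=0$ needs comment. Components of size at most $\sqrt n$ contribute at most $\sqrt n\,f(1/\sqrt n)=o(1)$. There are at most $\sqrt n$ other components, and by superadditivity they contribute at most $f(R/n)+O(n^{-1/2})$.

### 3.1 Connectivity at interior equilibria

As a baseline, we record a standard path-counting bound.

**Proposition 1.** *Let $0<\eta<1$. If each node $i$ is present independently with probability at most $(1-\eta)/d_i$, then $\mathbb E\sum_C|C|^2\le n/\eta$.*

*Proof.* The sum counts ordered pairs of present nodes joined by a path, possibly of length zero. A path $v_0,\dots,v_\ell$ is present with probability at most $\prod_{i<\ell}(1-\eta)/d_{v_i}$. For fixed $v_0$ and $\ell$, these products add up to at most $(1-\eta)^\ell$. Now sum over $\ell\ge0$ and $v_0$. ∎

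At the *interior equilibria* of HS, $q_i=t_{d_i}/d_i\le\tau/d_i$ for every $i$. Thus $\mathbb EK=O(\sqrt n)$ at such an equilibrium, whatever the graph. A large component requires nodes who receive more protection than they would buy.

## 4 Effects of Network Structure

### 4.1 Optimality of the star

Our first result requires that $t_d$ decay quickly enough:
$$d\,t_d^2\le\tfrac{54}{25}\,\tau^2\quad\text{for all }d\ge3. \tag{5}$$
Condition (5) holds whenever $\rho\le2/3$ on $[X_2,1)$. Indeed, $dt_d^2=\gamma^{-3}w'(X_d)^3(1-X_d)^2$, and the logarithmic derivative of $w'(x)^3(1-x)^2$ is $(3\rho(x)-2)/(1-x)$. Hence $dt_d^2\le2\tau^2$.

The next two lemmas control the mean and the upper tail of $R$. Their proofs are in Appendix A.

**Lemma 1.** *Under (5), every PNE of every graph satisfies $\mathbb EM\le\tau^2n/2$.*

**Lemma 2.** *Under (5), every PNE of every graph satisfies $\mathbb E(R-\tau n/2)_+\le2n^{2/3}$.*

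**Theorem 1.** *Suppose (5) holds and $f$ is admissible. At every PNE of every connected graph on $n$ nodes,*
$$W_f\le\tau f(\tau/2)+o(1).$$
*The star has a unique PNE, at which $W_f=\tau f(\tau/2)+o(1)$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $f$. By convexity,
$$f(x)\le\frac{2f(\tau/2)}{\tau}\,x+\ell\,(x-\tau/2)_+\qquad(0\le x\le1).$$
Put $x=R/n$ and take expectations. The upper bound follows from (4), the inequality $R\le M$, and Lemmas 1 and 2.

In the star, (3) makes the center passive, so each leaf invests $\tau$. The center survives with probability $\tau(n-1)/n$, and each leaf survives with probability $\tau/2$. The law of large numbers and (4) give the matching lower bound. ∎

The star thus attains both the largest possible mean of $K/n$ and the largest value that $K/n$ can take with nonvanishing probability. This is why one graph is optimal for all admissible $f$.

### 4.2 The optimal value for general weighting functions

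We now drop (5). For $p\ge1$, define
$$\Lambda_p=\max_{d\ge2}\ t_d^{\,p}\min\{1,dt_d\}. \tag{6}$$
The maximum exists because $t_d\to0$. The following bound is proved in Appendix A.

**Lemma 3.** *For each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that every PNE of every graph satisfies $\mathbb E(R/n)^p\le C_p\Lambda_p+o(1)$.*

**Theorem 2.** *Let $p\ge1$. Every PNE of every connected graph satisfies $W_p\le C_p\Lambda_p+o(1)$. Conversely, for all large $n$ there is a connected graph on $n$ nodes with a unique PNE, at which*
$$W_p\ge\frac{\Lambda_p}{7\cdot9^p}-o(1).$$

*Proof.* The upper bound follows from Lemma 3 and (4).

For the construction, let $d$ attain (6), and put $\delta=d-1$ and $h=\lfloor(n-\delta)/(3\delta)\rfloor$. Take one central clique and $h$ outer cliques, each with $\delta$ nodes. Join every central node to every outer node. A *guard* of a clique is an additional node whose neighbors are exactly the nodes of that clique. Give each outer clique $\delta$ guards. Make all remaining nodes, at least $\delta h$ in number, guards of the central clique.

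By (3), all clique nodes are passive. Hence every guard invests $t_d$, and the PNE is unique. Guards make up at least a third of the extended neighborhood of each clique node, so each clique node survives with probability at least $t_d/3$. Some central node therefore survives with probability at least
$$1-(1-t_d/3)^{\delta}\ge1-e^{-dt_d/6}\ge\tfrac17\min\{1,dt_d\}.$$
In that event all surviving outer nodes lie in one component. With probability $1-o(1)$, there are at least $(t_d/9-o(1))n$ of them. ∎

## 5 Targeted Attacks

An attacker who knows the graph and the PNE now chooses a set $B$ of nodes to remove. She does not observe the variables $\xi_i$. A single removal destroys the star, so other designs are needed.

### 5.1 Guarded expanders

Call an $m$-regular graph on $N$ nodes an *$m$-expander* if all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt m$. By Friedman (2008), these exist for each even $m\ge6$ and all large $N$. They are connected. The expander mixing lemma (see Krivelevich, 2016, Lemma 2.1) states that any node sets $S,S'$ satisfy
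$$\Big|e(S,S')-\frac mN|S||S'|\Big|\le2\sqrt{m|S||S'|}, \tag{7}$$
where $e(S,S')$ counts adjacent ordered pairs in $S\times S'$.

For a nonempty finite list $D=(D_1,\dots,D_k)$ of integers $D_\ell\ge2$, put
$$y(D)=\sum_\ell t_{D_\ell},\qquad \nu(D)=1+\sum_\ell\frac1{D_\ell-1}. \tag{8}$$
For $k\ge2$ and large $n$, the graph $\mathcal G_n(D,m)$ is built as follows.

1. Let $N$ be the largest common multiple of the numbers $D_\ell-1$ with $\nu(D)N\le n$. Place an $m$-expander on the *core* $\{1,\dots,N\}$.
2. For each $\ell$, divide the core into intervals of $D_\ell-1$ consecutive nodes. Complete each interval to a clique and give it one new guard.
3. Attach the remaining $n-\nu(D)N=O(1)$ nodes to node $1$ as leaves.

The degrees are bounded independently of $n$. Each core node has $k\ge2$ guards, so she is passive by (3). The PNE is therefore unique, and the guards of a core node invest $y(D)$ in total. The extra leaves invest $\tau$, which cannot lower $q_1$. Hence every core node $v$ has
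$$q_v\ge\frac{y(D)}{m+k+2\max_\ell D_\ell}. \tag{9}$$

### 5.2 Sublinear attack budgets

**Theorem 3.** *Suppose (5) holds and $f$ is admissible. Let $b_n$ be integers with $b_n\to\infty$ and $b_n=o(n)$.*

1. *At every PNE of every connected graph, some $B$ with $|B|\le b_n$ gives $W_f\le f(\tau^2/2)+o(1)$.*
2. *There are connected graphs with a unique PNE at which every $B$ with $|B|\le b_n$ gives $W_f\ge f(\tau^2/2)-o(1)$.*

*Proof.* For the first part, let $r_j=\sum_{i\in\mathcal N(j)}q_i$. Lemma 1, applied with no removals, gives $\sum_jq_jr_j\le n$. By Cauchy–Schwarz, (2) and (5),
$$\sum_jr_j^2\le n\sum_id_iq_i^2\le3n^2 .$$
Remove the $b_n$ nodes with the largest $r_j$. Every other node has $r_j\le n\sqrt{3/b_n}$. Disjoint edges survive independently, so
$$\operatorname{Var}M\le\mathbb EM+\sum_{j\notin B}q_jr_j^2\le n+n^2\sqrt{3/b_n}=o(n^2).$$
Since $R\le M$ and $\mathbb EM\le\tau^2n/2$, the claim follows from (4).

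For the second part, fix $m$ and take $\mathcal G_n(D,m)$, where $D$ consists of $m^2$ twos. The guards are leaves and survive with probability $\tau/2$. By (9), core nodes survive with probability at least $\tau_m=\tau m^2/(m^2+m+4)$. By the law of large numbers, with probability $1-o(1)$ at least $(\tau\tau_m/2-o(1))m^2N$ guards survive together with their neighbors, before removals are counted.

Put $\eta=2/\sqrt m$. By (7), any two disjoint sets of more than $\eta N$ core nodes are joined by an edge. Consequently, in any set $S$ of core nodes, all but at most $3\eta N$ lie in one component. Indeed, suppose $|S|>3\eta N$. If all components had at most $\eta N$ nodes, they could be grouped into two nonadjacent sets larger than $\eta N$. So one component exceeds $\eta N$, and the rest of $S$ has at most $\eta N$ nodes.

Apply this to the surviving core nodes outside $B$. Each removed or disconnected node costs at most $m^2$ of the guards counted above. Since $N=n/(m^2+1)-O(1)$, with probability $1-o(1)$ we have, for all permitted $B$,
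$$\frac Kn\ge\frac{m^2}{m^2+1}\Big(\frac{\tau\tau_m}2-\frac6{\sqrt m}\Big)-o(1).$$
Let $m$ tend to infinity sufficiently slowly with $n$, and apply (4). ∎

Under (5), therefore, a sublinear attacker leaves the optimal limit of $\mathbb EK/n$ unchanged. She lowers the optimal Metcalfe value from $\tau^3/4$ to $\tau^4/4$.

### 5.3 Linear attack budgets

Condition (5) is not needed in this subsection. Define
$$\beta^*=\sup_D\ \frac{1-1/y(D)}{\nu(D)}\ \in(0,1], \tag{10}$$
where $D$ ranges over all lists as in (8). The next lemma adapts an argument of Krivelevich (2016) to subsets of an expander. Its proof is in Appendix B.

**Lemma 4.** *Let $0<u\le1$ and $uy>1$. There are $\kappa>0$ and $m_0$ with the following property. Fix $m\ge m_0$, let $U$ be any set of at least $uN$ nodes in an $m$-expander on $N$ nodes, and retain each node of $U$ independently with probability at least $y/m$. Then the retained nodes induce a component of size at least $\kappa N/m$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $U$.*

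**Theorem 4.**

1. *If $\beta^*<\beta\le1$, then at every PNE of every connected graph, some $B$ with $|B|\le\beta n$ gives*
$$\mathbb E\sum_C|C|^2\le\frac{4n}{(\beta-\beta^*)^2}.$$
*In particular, $\mathbb EK=O(\sqrt n)$.*
2. *If $0\le\beta<\beta^*$, then there are $\theta>0$ and, for all large $n$, connected graphs of bounded degree with a unique PNE, such that each $B$ with $|B|\le\beta n$ leaves $K\ge\theta n$ with probability $1-o(1)$.*

*Proof.* For the first part, let $y_i=d_iq_i$. Active nodes have $y_i<1$. For a passive node $v$, let $D^v$ list the numbers $d_j$ of her active neighbors. Then $0<y_v\le y(D^v)$, so $(1-1/y_v)_+\le\beta^*\nu(D^v)$. An active node $j$ appears in at most $d_j-1$ of these lists, which gives $\sum_v\nu(D^v)\le n$. Hence
$$\sum_i(1-1/y_i)_+\le\beta^*n.$$

Put $\eta=(\beta-\beta^*)/2$. Form $B$ at random, sparing each node $i$ independently with probability $(1-\eta)/\max\{1,y_i\}$. Then $\mathbb E|B|\le(\beta^*+\eta)n=(\beta-\eta)n$. By Markov's inequality, $|B|\le\beta n$ with probability at least $\eta$.

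Node $i$ belongs to the residual network with probability at most $(1-\eta)/d_i$, independently of the other nodes. Proposition 1 bounds the overall mean of $\sum_C|C|^2$ by $n/\eta$. Therefore some $B$ of size at most $\beta n$ has conditional mean at most $n/\eta^2$.

For the second part, choose $D$ with $(1-\beta\nu(D))\,y(D)>1$. Then $y(D)>1$, so $D$ has at least two entries. Choose positive $u<1-\beta\nu(D)$ and $y<y(D)$ with $uy>1$. Fix an even $m\ge\max\{m_0,6\}$ so large that the right side of (9) is at least $y/m$. In $\mathcal G_n(D,m)$ with $n$ large, at least $N-\beta n\ge uN$ core nodes lie outside $B$. Apply Lemma 4 to these nodes. ∎

The threshold has a close approximation in closed form, proved in Appendix B. Write
$$T_d=(d-1)t_d,\qquad T=\sup_{d\ge2}T_d,\qquad \bar\beta(x)=\frac{x}{(1+\sqrt{1+x})^2},\qquad \bar\beta(\infty)=1.$$

**Proposition 2.** *We have $\bar\beta(T)/(1+\tau^2/8)\le\beta^*\le\bar\beta(T)$. If $T_d\to T$ as $d\to\infty$, then $\beta^*=\bar\beta(T)$.*

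## 6 Comparative Statics in Weighting Functions

We now let $w$ be the Prelec function (1), for which a smaller $\alpha$ means a stronger bias. Put
$$a=\frac{\alpha}{1-\alpha},\qquad A=\Big(\frac\alpha\gamma\Big)^{1/(1-\alpha)}.$$
The following estimates are proved in Appendix C.

**Lemma 5.** *The Prelec function satisfies Assumption 1, and $\rho(x)\to1-\alpha$ as $x\to1$. If $\alpha\ge1/2$, then $\rho\le2/3$ on $(x_0,1)$. Moreover, $t_d=Ad^{-a}\psi_d$, where $1/5\le\psi_d\le1$ and, for fixed $\alpha$, $\psi_d\to1$ as $d\gamma\to\infty$.*

**Theorem 5.** *Let $w$ be the Prelec function, and let Assumption 2 hold, as it does for every $\gamma\ge1$.*

1. *If $\alpha\ge1/2$, or if $\alpha\ge1/3$ and $\gamma$ is sufficiently large, then (5) holds. The star is then asymptotically optimal for every admissible $f$.*
2. *Let $p\ge1$ and $\gamma\ge1$. Up to factors depending only on $\alpha$ and $p$, the largest value of $W_p$ as $n\to\infty$ is*
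$$\gamma^{-(p+1)/(1-\alpha)}\ \text{ if }\alpha\ge\tfrac1{p+2},\qquad\qquad \gamma^{-p/(1-2\alpha)}\ \text{ if }\alpha<\tfrac1{p+2}.$$
*The star falls short by an unbounded factor as $\gamma\to\infty$ if and only if $\alpha<1/(p+2)$.*
3. *If $\alpha<1/2$, then $\beta^*=1$. If $\alpha=1/2$, then $\beta^*=(\sqrt{1+4\gamma^2}-2\gamma)^2$. If $\alpha>1/2$, then $\beta^*\le\bar\beta(A)<1$.*

*Proof.* In the first part, the case $\alpha\ge1/2$ follows from $\rho\le2/3$. If $\alpha\ge1/3$, then $2a\ge1$, and
$$\frac{dt_d^2}{\tau^2}\le\frac{d\,(2/d)^{2a}}{\psi_2^2}\le\frac2{\psi_2^2}.$$
This is at most $54/25$ for large $\gamma$.

For the second part, Lemma 5 shows that $\Lambda_p$ has the order of
$$\max_{d\ge2}\ \min\{A^pd^{-ap},\ A^{p+1}d^{1-a(p+1)}\},$$
where $A\le1$. If $\alpha\ge1/(p+2)$, both terms are nonincreasing in $d$, and the order is $A^{p+1}$. Otherwise the second term increases and meets the first at $d=A^{-1/(1-a)}\ge1$. Rounding to an integer $d\ge2$ changes only a constant factor, so the order is $A^{p/(1-a)}=(\alpha/\gamma)^{p/(1-2\alpha)}$. Now apply Theorem 2. The star has limiting value $\tau(\tau/2)^p$, of order $A^{p+1}$, and in the second case $p/(1-a)<p+1$.

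For the third part, $T_d=A(d-1)d^{-a}\psi_d$. This tends to infinity if $a<1$. It is at most $A$ if $a\ge1$, and it tends to $A=1/(4\gamma^2)$ if $a=1$. Proposition 2 completes the proof. ∎

**Remark 2.** The constant $2/3$ in the condition "$\rho\le2/3$ on $[X_2,1)$" is the best possible. Given $\rho_0>2/3$, choose $\alpha<1/3$ with $1-\alpha<\rho_0$. For large $\gamma$ we have $\rho\le\rho_0$ on $[X_2,1)$. Yet the star falls short by an arbitrarily large factor for $W_p$ whenever $1\le p<1/\alpha-2$.

## 7 Numerical Examples

**Example 1.** Take $\alpha=0.6$ and $\gamma=0.45$, as in Example 1 of HS. Here $\tau\approx0.4095$, and (5) holds. In the limit, the largest achievable $\mathbb EK/n$ is $\tau^2/2\approx0.084$. The optimal Metcalfe value is about $0.0172$, and it drops to about $0.0070$ against the attacker of Theorem 3.

Numerically, $T=T_5\approx0.577$, so $\beta^*\le\bar\beta(T)\approx0.113$. The list of sixteen fives attains this figure to three decimals. In the corresponding network, one fifth of the nodes form the core, and each core node has sixteen guards of degree four.

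**Example 2.** Let $\gamma=1$. At $\alpha=1/2$ we have $\beta^*=9-4\sqrt5\approx0.056$, so removing a suitable $6\%$ of the nodes shatters any large network. At each $\alpha<1/2$, some networks keep a component of linear size after any $99\%$ of their nodes are removed, although that component may be a very small fraction of the network.

## 8 Discussion and Conclusion

For identical players and independent failures, the star is asymptotically optimal for all admissible network values when the relative curvature is at most $2/3$. Beyond that level, the demand for security can decay so slowly with degree that guarded cliques outperform the star by an unbounded factor. Against targeted attacks, guarded expanders withstand every budget fraction below $\beta^*$, and no network withstands a larger one. For Prelec weighting, these transitions occur at $\alpha=1/3$ (at high costs) and at $\alpha=1/2$.

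We have not determined the exact constant in Theorem 2 when (5) fails, or the optimal network for a fixed positive attack budget. Correlated failures, and players who anticipate the targeted attack, lie outside our model.

## References

Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory*, 135:478–494, 2007.

D. S. Callaway, M. E. J. Newman, S. H. Strogatz, and D. J. Watts. Network robustness and fragility: Percolation on random graphs. *Physical Review Letters*, 85:5468–5471, 2000.

D. Cerdeiro, M. Dziubiński, and S. Goyal. Individual security, contagion, and network design. *Journal of Economic Theory*, 170:182–226, 2017.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

S. Goyal and A. Vigier. Attack, defence, and contagion in networks. *Review of Economic Studies*, 81:1518–1542, 2014.

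A. R. Hota and S. Sundaram. Optimal network topologies for mitigating security and epidemic risks. *Allerton Conference on Communication, Control, and Computing*, 2016.

A. R. Hota and S. Sundaram. Interdependent security games on networks under behavioral probability weighting. *IEEE Transactions on Control of Network Systems*, 5:262–273, 2018. Numbering follows arXiv:1510.09106.

T. Janus, M. Skomra, and M. Dziubiński. Individual security and network design with malicious nodes. arXiv:1804.07287, 2018.

M. Krivelevich. The phase transition in site percolation on pseudo-random graphs. *Electronic Journal of Combinatorics*, 23(1), 2016. Numbering follows arXiv:1404.5731.

H. Kunreuther and G. Heal. Interdependent security. *Journal of Risk and Uncertainty*, 26:231–249, 2003.

M. Lombardi et al. Optimal network design under node failures. arXiv:2611.21856, 2026.

D. Prelec. The probability weighting function. *Econometrica*, 66:497–527, 1998.

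H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

H. Varian. System reliability and free riding. In *Economics of Information Security*, pages 1–15. Springer, 2004.

## A Proofs Pertaining to Network Structure

**Proof of Lemma 1.** We have $\mathbb EM=\sum q_iq_j$, summed over the edges. We charge this sum to the active nodes.

For an edge whose ends are both active or both passive, use $q_iq_j\le(q_i^2+q_j^2)/2$ and charge each end its own term. Consider a passive node $v$ with $m$ passive neighbors and a set $J$ of active neighbors. Since $(m+|J|)q_v\le d_vq_v=\sum_{j\in J}s_j$, her charge satisfies
$$\tfrac12mq_v^2\le\tfrac12\sum_{j\in J}(q_vs_j-q_v^2).$$
Pass the $j$th summand to node $j$, together with the term $q_vq_j$ of the edge $vj$. The amount passed is
$$q_v(q_j+s_j/2)-q_v^2/2\le\tfrac12(q_j+s_j/2)^2 .$$

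An active node $j$ thus pays at most $\frac12(q_j+s_j/2)^2$ for each incident edge, of either kind. With $d=d_j$, we have $q_j=t_d/d$ and $s_j\le t_d$. Her total payment is at most
$$\frac{d-1}2\Big(\frac{t_d}d+\frac{t_d}2\Big)^2=\frac18\Big(1+\frac3d-\frac4{d^3}\Big)dt_d^2 .$$
For $d=2$ this equals $\tau^2/2$. For $d\ge3$ the last bracket is at most $50/27$, so (5) again gives the bound $\tau^2/2$. ∎

**Proof of Lemma 2.** No two leaves are adjacent. Partition the nodes into *clusters*, each consisting of a non-leaf $v$ and her $k_v\ge0$ leaves. If $k_v\ge1$, then $v$ is passive by (3), and her leaves invest $\tau$ and survive with probability $\tau/2$.

Call a cluster *small* if $k_v+1\le n^{1/3}$. Let $S_v$ count the surviving leaves of $v$. Put $Z_v=\xi_v(1+S_v)$ for small clusters and $Z_v=1+S_v$ for the others. The sum $Z=\sum_vZ_v$ counts every non-isolated survivor, so $R\le Z$. The $Z_v$ are independent with $\operatorname{Var}Z_v\le n^{1/3}(k_v+1)$, so $\operatorname{Var}Z\le n^{4/3}$. It therefore suffices to prove
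$$\mathbb EZ\le\tau n/2+n^{2/3}. \tag{11}$$

There are at most $n^{2/3}$ large clusters, and each has $\mathbb EZ_v\le\tau(k_v+1)/2+1$. Since $\tau<1$, a small cluster has
$$\mathbb EZ_v\le\tau\Big(\frac{k_v+1}2+e_v\Big),\qquad e_v:=\frac{q_v}\tau\cdot\frac{k_v+2}2-\frac{k_v+1}2 .$$
We show that the numbers $e_v$ of the small clusters have a nonpositive sum. For each non-leaf $j$, put $x_j=(s_j/\tau-1/2)_+$.

Suppose $v$ is passive, with $k$ leaves and $m$ non-leaf neighbors. Let $\Sigma\le m$ be the sum of $s_j/\tau$ over those $m$ neighbors, and let $x$ be the sum of their $x_j$. Then $q_v/\tau=(k+\Sigma)/(k+m+1)$, and
$$e_v=\frac{k(\Sigma-m)+2\Sigma-m-1}{2(k+m+1)}\le\frac{2x-1}{2(k+m+1)}\le\frac{x^2}{2(m+1)}\le\frac12\sum_jx_j^2 .$$
The last sum runs over the same $m$ neighbors, and the last step is Cauchy–Schwarz. Only active neighbors contribute to it.

An active non-leaf $j$ forms a small cluster by herself. Put $d=d_j\ge3$ and $z=t_d/\tau$. By (5), $dz^2\le54/25$, so $z<6/7$. Hence $x_j\le(z-1/2)_+\le5z/12$, and
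$$e_j+\frac{d-1}2\,x_j^2\le\frac zd-\frac12+\frac{25}{288}\,dz^2\le\frac27-\frac12+\frac3{16}<0 .$$
Thus $e_j$ offsets all the terms $x_j^2/2$ that $j$ contributes to her neighbors. This proves (11). ∎

**Proof of Lemma 3.** Put $\mu=\Lambda_p^{1/p}$. If $s_j>\mu$, then $t_{d_j}^p>\Lambda_p$. Definition (6) then forces $d_jt_{d_j}<1$ and $d_js_j^{p+1}\le\mu^p$.

Let $s'_j=s_j$ when $s_j>\mu$, and $s'_j=0$ otherwise. Let $q'$ be the vector of neighborhood averages of $s'$. Since $q_i\le q_i'+\mu$, every node in $H=\{i:q_i>2\mu\}$ has $q_i\le2q_i'$. Applying (2) to $s'$ gives
$$\sum_{i\in H}d_iq_i^{p+1}\le2^{p+1}\mu^pn. \tag{12}$$

Let $I=\{i\in H:d_i\le1/\mu\}$. For $i\in H\setminus I$ we have $d_iq_i^{p+1}\ge2^p\mu^{p-1}q_i$. By (12), these $q_i$ sum to at most $2\mu n$. Hence $\sum_{i\notin I}q_i\le4\mu n$.

Put
$$r_j=\sum_{i\in I\cap\mathcal N(j)}q_i,\qquad Y=\frac1n\sum_jr_j\xi_j,\qquad \Delta_i=(\xi_i-q_i)\sum_{j\in\mathcal N(i)}\xi_j .$$
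Counting non-isolated survivors gives
$$R\le\sum_{i\notin I}\xi_i+\sum_{i\in I}\sum_{j\in\mathcal N(i)}\xi_i\xi_j=\sum_{i\notin I}\xi_i+nY+\sum_{i\in I}\Delta_i .$$
The first sum has variance at most $n$. For $i,i'\in I$, we have $|\Delta_i|\le1/\mu$, and $\mathbb E\Delta_i\Delta_{i'}=0$ unless $i'\in\bar{\mathcal N}(i)$. So the last sum has second moment at most $n/\mu^3$. Since $R\le n$ and $\min\{1,x\}^p$ is Lipschitz on $[0,\infty)$,
$$\mathbb E(R/n)^p\le\mathbb E(4\mu+Y)^p+o(1). \tag{13}$$

To bound the moments of $Y$, consider $J=\sum_{i\in I}\sum_{j\in\mathcal N(i)}q_i^pq_j$. Each term is at most $\max\{q_i,q_j\}^{p+1}$, and this maximum is attained at a node of $H$. Each edge occurs at most twice, so (12) gives $J\le2^{p+2}\mu^pn$. Using $q_i>2\mu$ on $I$ for the first bound below, and Jensen's inequality for the second,
$$\mathbb EY\le\frac{J}{n(2\mu)^{p-1}}\le8\mu,\qquad\sum_jq_j(r_j/n)^p\le\frac Jn\le2^{p+2}\mu^p .$$

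The inequality of Rosenthal (1970) states that independent nonnegative variables $Y_j$ satisfy
$$\mathbb E\Big(\sum_jY_j\Big)^p\le c_p\Big[\Big(\sum_j\mathbb EY_j\Big)^p+\sum_j\mathbb EY_j^p\Big],$$
with $c_p$ depending only on $p\ge1$. Thus $\mathbb EY^p\le c_p(8^p+2^{p+2})\mu^p$, and the lemma follows from (13). ∎

## B Proofs Pertaining to Targeted Attacks

**Proof of Lemma 4.** By monotonicity, we may assume that each node of $U$ is retained with probability exactly $y/m$. Choose $\zeta\in(0,u/2)$ with $y(1-\zeta)(u-2\zeta)>1+2\zeta$, and put
$$h=\lfloor\zeta N/m\rfloor,\qquad Q=(1-\zeta)(u-2\zeta)mh .$$
For large $N$ we have $h\ge\zeta N/(2m)$. Let $\Gamma(S)$ be the set of nodes of $U$ with a neighbor in $S$. Call a set $S\subseteq U$ of size $h$ *poor* if $|\Gamma(S)|<Q$.

We first show that a poor set is unlikely to be retained. Choose distinct nodes $v_1,\dots,v_h$ in order. The set $U_i=U\setminus\Gamma(\{v_1,\dots,v_{i-1}\})$ has at least $(u-\zeta)N$ nodes. Let $F_i$ be the set of nodes with fewer than $(u-2\zeta)m$ neighbors in $U_i$. By (7), $\zeta m|F_i|\le2\sqrt{m|F_i|N}$, so $|F_i|\le\epsilon N$, where $\epsilon=4/(\zeta^2m)$.

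Every ordering of a poor set has $v_i\in F_i$ for more than $\zeta h$ indices. When $\epsilon\le1$, the expected number of fully retained poor sets is therefore at most
$$\frac{2^hN^h\epsilon^{\zeta h}}{h!}\Big(\frac ym\Big)^h\le\Big(\frac{4ey}\zeta\,\epsilon^\zeta\Big)^h .$$
This is at most $2^{-h}$ for all $m\ge m_0$, if $m_0$ is large enough.

Next, query the nodes of $U$ one at a time to learn whether they are retained. Whenever possible, choose an unqueried neighbor of a node already found to be retained. This explores the components one after another, and the answers are independent Bernoulli variables with mean $y/m$. We have $Q\le|U|$ and $Qy/m>(1+2\zeta)h$. So with probability $1-o(1)$, the first $\lceil Q\rceil$ queries find more than $(1+\zeta)h$ retained nodes.

Suppose this happens, no poor set is retained, and every component has at most $\zeta h$ nodes. Stop the first time that a component is fully explored and at least $h$ retained nodes have been found. At that time, at most $(1+\zeta)h$ have been found. Any $h$ of them form a set $S$ that is not poor, and all of $\Gamma(S)$ has been queried. Hence at least $\lceil Q\rceil$ queries have been made, a contradiction. The lemma follows with $\kappa=\zeta^2/2$. ∎

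**Proof of Proposition 2.** For $x>0$, put $y_x=1+\sqrt{1+x}$, so that $x=y_x^2-2y_x$ and $\bar\beta(x)=x/y_x^2$. For every $y>0$,
$$\bar\beta(x)\Big(1+\frac yx\Big)=1-\frac1y+\frac{(y-y_x)^2}{y\,y_x^2}. \tag{14}$$
If $T<\infty$, every list satisfies $\nu(D)\ge1+y(D)/T$, and (14) gives $\beta^*\le\bar\beta(T)$. If $T=\infty$, this bound is trivial.

A list of $k$ copies of $d$ has $y=kt_d$ and $\nu=1+y/T_d$. With $x=T_d$, choose $k$ so that $|y-y_x|\le t_d/2$. Since $y_x>2$ and $y>3/2$, identity (14) gives
$$\bar\beta(T_d)=\frac{1-1/y}{\nu}\Big(1+\frac{(y-y_x)^2}{(y-1)\,y_x^2}\Big)\le\beta^*\Big(1+\frac{t_d^2}8\Big).$$
Taking the supremum over $d$ proves the lower bound. Letting $d\to\infty$ proves the last assertion, because $t_d\to0$. ∎

## C Proofs Pertaining to the Prelec Function

**Proof of Lemma 5.** With $u=-\ln x$, differentiation gives
$$w'(x)=\alpha u^{\alpha-1}e^{u-u^\alpha},\qquad\rho(x)=\frac{e^u-1}u\,\big(1-u-\alpha(1-u^\alpha)\big).$$
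Thus $w'\to\infty$ at both endpoints, and $\rho\to1-\alpha$ as $u\to0$. The last bracket is strictly concave in $u$, positive at $0$ and zero at $1$. So $w$ has the required shape, with $x_0=1/e$.

For $0<u<1$, comparing power series gives $(e^u-1)/u\le1/(1-u/2)$. Hence $\rho\le(1-u)/(1-u/2)<1$, and Assumption 1 holds. If $\alpha\ge1/2$, then $\alpha(1-u^\alpha)\ge(1-\sqrt u)/2$, and
$$\rho\le\frac{\frac12+\frac12\sqrt u-u}{1-u/2}\le\frac23 .$$
The last inequality is equivalent to $4u-3\sqrt u+1\ge0$, which holds because this quadratic in $\sqrt u$ has negative discriminant.

Finally, let $u=-\ln X_d\in(0,1)$. The equation $w'(X_d)=d\gamma$ becomes
$$u=\Big(\frac\alpha{d\gamma}\Big)^{1/(1-\alpha)}e^{-(u^\alpha-u)/(1-\alpha)} .$$
Therefore $t_d=d(1-e^{-u})=Ad^{-a}\psi_d$, where
$$\psi_d=\frac{1-e^{-u}}u\;e^{-(u^\alpha-u)/(1-\alpha)} .$$
Since $0\le u^\alpha-u\le1-\alpha$, we have $1/5<(1-1/e)/e\le\psi_d\le1$. As $d\gamma\to\infty$, we have $u\to0$, and hence $\psi_d\to1$. ∎
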